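# The Communication Cost of Learning Optimal Bayesian Network Structure in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication is needed to find an optimal Bayesian network in parallel when the parent sets are unrestricted. The known algorithms that divide the $n2^{n-1}$ score calculations among processors exchange $\Omega(2^n)$ values. We show that, for every $0<\theta<1$, $P$ processors can reduce both time and memory per processor by a factor of order $P^\theta$ while exchanging only $2^{(c(\theta)+o(1))n}$ values, where

$$c(\theta)=\tfrac12\log_2(1+2\beta)+\beta\log_2\Big(1+\frac1{2\beta}\Big)<1,\qquad \beta=2^{-1/\theta}.$$

The algorithm is randomized and has two communication phases. We also prove that its exponent is optimal as $P\to\infty$. For $P=n^{o(1)}$, the lower bound holds for every algorithm that assigns the score calculations independently of the data and sends bits or scores, whatever its local computation and number of rounds. For $(\min,+)$ dynamic programming, it holds for all $P=2^{o(n)}$. At linear speedup on a large fixed number of processors, the optimal communication is $2^{n-\Theta(n/\log P)}$.

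**Keywords:** optimal Bayesian network structure, parallel algorithm, communication complexity

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on $n$ random variables. In score-based learning, every choice of a node and its parent set has a local score, and we seek a DAG whose local scores have the smallest sum. Dynamic programming (DP) over node subsets solves this problem with $O(n^22^n)$ operations and $n2^{n-1}$ score calculations (Ott et al., 2004; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Its tables soon exceed the memory of one computer, so it is natural to distribute them.

Tamada et al. (2011) did so with their Para-OS algorithm. They grouped the subsets in each DP layer by common supersets, called super-combinations, and accepted redundant DP steps in order to minimize communication. Their notion of minimality concerns one block of one layer. The complete algorithm moves $\Omega(2^n)$ values, and communication took 81% of the time in their 32-node experiment. Nikolova et al. (2013) removed the redundant steps with a work-optimal hypercube algorithm, which Chen et al. (2014) extended to posterior probabilities. These algorithms also move $\Omega(2^n)$ values.

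A second approach covers the node orders by independent subproblems (Parviainen and Koivisto, 2009, 2013). For permutation problems with easily computed local costs, it has recently been improved using general set systems (Ameli et al., 2026; Dallant and Kozma, 2026; Andoni et al., 2026). It needs almost no communication. However, a node late in the order may choose among nearly all parent sets. Without a restriction on these sets, each subproblem must therefore calculate a constant fraction of some node's score table, and in the algorithm of Parviainen and Koivisto (2009, Corollary 16) it calculates every score.

This leaves open the question behind Para-OS: if the score calculations are to be divided among the processors, how much must the processors communicate? To our knowledge, neither an upper bound of the form $(2-\varepsilon)^n$ nor an exponential lower bound for the problem itself was known.

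We answer this question with the exact exponent. Suppose that each of $P$ processors may calculate a fraction $P^{-\theta}$ of the scores. Our algorithm, *Hub-OS*, gives each processor one large super-combination, in which it runs all the DP layers. The processors share only the best parent sets inside a sparse collection of sets, called hubs. The resulting communication is $2^{(c(\theta)+o(1))n}$, and we prove that $c(\theta)$ cannot be lowered. Table 1 gives some values.

| Speedup | $P^{1/4}$ | $P^{1/3}$ | $P^{1/2}$ | $P^{2/3}$ | $P^{3/4}$ | $P^{9/10}$ |
|---|---|---|---|---|---|---|
| Communication | $1.217^n$ | $1.367^n$ | $1.612^n$ | $1.784^n$ | $1.851^n$ | $1.948^n$ |

Table 1: Optimal communication, with rounded bases and subexponential factors omitted.

Several of our tools have antecedents. Running DP on randomly relabeled set systems is the method of the second approach above. Hubs are a separating collection in the sense of Fomin et al. (2016), and their number comes from the set-pair inequality of Bollobás (1965). Isoperimetry has been used to bound data replication in parallel joins (Afrati et al., 2013; Beame and Rashtchian, 2017). Our isoperimetric lemma combines strong data processing (Ahlswede and Gács, 1976) with a steering argument related to the "it ain't over till it's over" theorem (Mossel et al., 2010; Eldan et al., 2023). The bound for DP uses the parse-tree exchange argument of Jerrum and Snir (1982).

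Section 2 defines the models and states the main theorem. Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 discusses their scope. The appendices contain a calculus lemma and a nearly matching lower bound for small integer scores.

## 2. Preliminaries

We first recall the sequential algorithm and then define the cost of a parallel search. Throughout, $\log$ has base 2, and $o(\cdot)$ refers to $n\to\infty$.

### 2.1 Optimal Search by Dynamic Programming

Let $V$ be the set of $n$ nodes. A *family* is a pair $(v,B)$ with $B\subseteq V\setminus\{v\}$, and there are $N=n2^{n-1}$ families. A score function $s$ assigns a real number to each family and is accessed as a black box. We identify a DAG with its $n$ families, and its score is the sum of their scores.

Let $F(v,A)=\min_{B\subseteq A}s(v,B)$, and let $Q(A)$ be the optimal score of a DAG on $A$. The OS algorithm of Ott et al. (2004) starts from $Q(\emptyset)=0$ and applies

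$$F(v,A)=\min\Big\{s(v,A),\ \min_{u\in A}F(v,A\setminus\{u\})\Big\},\tag{1}$$

$$Q(A)=\min_{v\in A}\big\{Q(A\setminus\{v\})+F(v,A\setminus\{v\})\big\}.\tag{2}$$

### 2.2 Load and Communication

**Definition 1 (Parallel search)** *In a parallel search with load $\mu$ and cost $C$, there are $P$ processors that share a finite random string. The string determines sets $U_1,\dots,U_P$ of at most $\mu N$ families each, and processor $j$ may calculate $s$ on $U_j$.*

*The processors take turns writing $C$ messages in total on a common board. A message is a bit, or a family together with its score. The choice of message is an arbitrary Borel function of what the writer knows. Finally, processor 1 outputs a DAG in the same manner. For every $s$, this DAG must be optimal with probability at least $2/3$. We write $C(n,P,\mu)$ for the least possible cost.*

Local computation is free in this model. Real numbers are sent as indivisible items, as in the permutation bounds of Aggarwal and Vitter (1988). Some such convention is needed, since one unrestricted real number could encode a whole table. A DP entry is a sum of at most $n$ scores and costs at most $n$ messages. Point-to-point messages, or another order of turns, change the cost only by a factor polynomial in $n$ and $P$.

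**Definition 2 (Pure DP)** *A pure DP program is a circuit whose input gates are scores and whose other gates calculate the minimum or the sum of two operands. Its output, expanded as a minimum of sums, must contain only sums that correspond to DAGs. Each gate belongs to one of $P$ processors. A gate is a message if a gate of another processor uses it. The load is at most $\mu$ if each processor has input gates for at most $\mu N$ families.*

*The circuit may be chosen at random, and for every $s$ it must return the optimal score with probability at least $2/3$. We write $C_{\rm DP}(n,P,\mu)$ for the least possible worst-case number of messages.*

A pure DP program need not follow Equations (1) and (2), and it may recalculate anything. In both models, the cost is $\infty$ if no algorithm exists.

### 2.3 Main Theorem

Define

$$g(\beta)=\tfrac12\log(1+2\beta)+\beta\log\Big(1+\frac1{2\beta}\Big),\qquad c(\theta)=g(2^{-1/\theta}).$$

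By Stirling's formula, $\binom{h+b}{b}=2^{(g(\beta)+o(1))n}$ whenever $h/n\to1/2$ and $b/n\to\beta$. The function $c$ is continuous and strictly increasing, and $c(1)=1$.

**Theorem 3 (Optimal communication)** *Fix $0<\theta<1$, and let $\beta=2^{-1/\theta}$.*

*(a) If $P\to\infty$ and $P=n^{o(1)}$, then $C(n,P,P^{-\theta})=2^{(c(\theta)+o(1))n}$.*

*(b) If $P\to\infty$ and $P=2^{o(n)}$, then $C_{\rm DP}(n,P,P^{-\theta})=2^{(c(\theta)+o(1))n}$.*

*(c) If $P\ge3$ is fixed, then*

$$C(n,P,18P^{-\theta})\le2^{(c(\theta)+o(1))n},\qquad C(n,P,\tfrac{\beta}{32}P^{-\theta})\ge2^{(c(\theta)-o(1))n}.$$

*All the upper bounds are attained by one algorithm, which uses $O(n^22^n/P^\theta)$ time and $O(n2^n/P^\theta)$ space per processor.*

Here, time counts score calculations and operations on scores and on $O(n)$-bit words.

**Corollary 4 (Linear speedup)** *Fix $\rho>18$. For every sufficiently large fixed $P$, and all $n$ large in terms of $P$,*

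$$C(n,P,\rho/P)=2^{n-\Theta(n/\log P)},$$

*with constants depending only on $\rho$. The upper bound is attained in $O(n^22^n/P)$ time per processor.*

**Proof** Apply the upper bound in (c) with $P^{1-\theta}=\rho/18$. Apply the lower bound with $P^{1-\theta}=128\rho$, for which $\beta\ge1/4$ when $P$ is large. In both cases $1-\theta=\Theta(1/\log P)$, and $c'(1)=(\ln2)/2>0$. ■

## 3. Parallel Optimal Search Algorithm

Suppose that a set $T$ of $p$ nodes lies among the last $b$ nodes of an optimal order. Then the first $n-b$ steps of the order stay inside the super-combination $V\setminus T$, and one processor can handle them with about a fraction $2^{-p}$ of the scores. For the last $b$ steps, it needs $F(v,A)$ for sets $A$ that meet $T$. We show that a small shared table supplies all these values.

Fix integers $0\le p\le b$ such that

$$h=\big\lceil n/2+\sqrt{n(p+\log n)}\,\big\rceil\le n-b.\tag{3}$$

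Call a set *large* if it has at least $h$ nodes. By Hoeffding's inequality, there are at most $2^{n-p}/n^2$ large sets. Thus every processor can afford to treat all of them.

### 3.1 Separation by Hubs

**Definition 5 (Hub)** *Draw $2n\binom{h+b}{b}$ independent uniformly random orders of $V$. A hub is a large set that is a prefix of one of these orders.*

**Lemma 6 (Separation)** *With probability at least $1-(3/e^2)^n$, every pair $B\subseteq A$ with $|B|\le h$ and $|A|\ge n-b$ has a hub $H$ such that $B\subseteq H\subseteq A$.*

**Proof** By enlarging $B$ and shrinking $A$, we may assume that $|B|=h$ and $|A|=n-b$. A random order puts all of $B$ before all of $V\setminus A$ with probability $1/\binom{h+b}{b}$, and it then has a suitable prefix. Hence a given pair has no hub with probability at most $e^{-2n}$. There are at most $3^n$ pairs. ■

### 3.2 Hub-OS Algorithm

**Algorithm 1** *Hub-OS*$(V,s,p,b,P)$

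1. Fix a $p$-set $T_0\subseteq V$. From the shared random string, generate the hubs and independent uniformly random $p$-sets $T_1,\dots,T_P$.
2. Assign each $J\subseteq T_0$ to a different processor. For every hub $H\supseteq J$ and every $v\notin H$, that processor calculates
$$\min\{s(v,B):B\subseteq H,\ B\cap T_0=J\}.$$
3. {First communication} Take the minimum over $J$, and give the resulting values $F(v,H)$ to all processors.
4. Let $\mathcal D_j$ consist of the subsets of $V\setminus T_j$ and all large sets. Processor $j$ applies Equations (1) and (2) on $\mathcal D_j$, omitting terms whose sets lie outside $\mathcal D_j$. For each hub $H$, it uses $F(v,H)$ in place of $s(v,H)$. Denote its results by $F_j$ and $Q_j$.
5. {Second communication} Return a DAG that attains $\min_jQ_j(V)$.

An empty minimum is $\infty$. Every stored minimum carries the choice that attains it, so the DAG can be traced back.

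**Theorem 7 (Correctness and complexity)** *Assume Equation (3) and $2\binom np/\binom bp\le P\le2^n$. Hub-OS always returns a DAG, and this DAG is optimal with probability at least $1-e^{-2}-(3/e^2)^n$. The load is at most $3\cdot2^{-p}$. Each processor uses $O(n^22^{n-p})$ time and $O(n2^{n-p})$ space. In total, $O\big(Pn^3\binom{h+b}{b}\big)$ scores are sent.*

**Proof** Since $b\le n/2$, we have $P\ge2^p$, so step 2 is possible. Every $F_j(v,A)$ is the score of a parent set contained in $A$. Therefore every finite $Q_j(A)$ is the score of a DAG on $A$. The value $Q_j(V)$ is finite because $V\setminus T_j$ is large.

Fix an optimal DAG and a topological order of it. Each $T_j$ lies among the last $b$ nodes with probability $\binom bp/\binom np$, so some $T_j$ does so with probability at least $1-e^{-2}$. Assume this event and the conclusion of Lemma 6. Every prefix of the order belongs to $\mathcal D_j$, since it avoids $T_j$ if its size is at most $n-b$ and is large otherwise.

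Let $v$ have predecessor set $A$ in the order and parent set $B$ in the optimal DAG. If $A$ avoids $T_j$, or if $B$ is large, then all sets between $B$ and $A$ belong to $\mathcal D_j$. Hence $F_j(v,A)\le s(v,B)$. Otherwise $|A|>n-b$ and $|B|<h$, so there is a hub $H$ between $B$ and $A$. All sets between $H$ and $A$ are large, and thus $F_j(v,A)\le F(v,H)\le s(v,B)$. Summing along the order shows that $Q_j(V)$ is optimal.

For a $p$-set $T$, at most $2^{n-p}(n+p)/2$ families have a prescribed value of $B\cap T$. A processor handles at most two such blocks, together with the large parent sets. Its load is at most $(2+2p/n+n^{-2})2^{-p}\le3\cdot2^{-p}$.

Step 2 is Equation (1) on a cube of dimension $n-p$. Step 4 visits $O(2^{n-p})$ sets. Both take $O(n^2)$ operations per set, including the indexing of neighboring sets. Generating and marking the hubs takes $O(n^3\binom{h+b}{b})$ time, and $\binom{h+b}{b}\le\binom nh\le2^{n-p}/n^2$.

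Steps 3 and 5 can be performed along a binary tree of depth $O(n)$, with $O(n)$ scores per hub crossing each edge. The number of hubs is at most $2n^2\binom{h+b}{b}$ and at most $2^{n-p}/n^2$. This gives the remaining bounds. ■

Once the random string is fixed and the infinite entries are removed, the calculation of the optimal value is a pure DP program.

**Proof of the upper bounds in Theorem 3** For (a) and (b), take

$$p=\lceil\log(3P^\theta)\rceil,\qquad b=\lceil n(2/P)^{1/p}\rceil+p.$$

Then $\binom bp/\binom np\ge((b-p)/n)^p\ge2/P$. Moreover, $h/n\to1/2$ and $b/n\to\beta<1/2$, so Equation (3) holds for large $n$. Theorem 7 gives load at most $P^{-\theta}$ and communication $2^{(g(\beta)+o(1))n}$.

For (c), take $b=\lfloor\beta n\rfloor$ and the largest $p$ with $3\beta^{-p}\le P$. Then $\binom bp/\binom np\to\beta^p\ge3/P$ and $2^{-p}\le6P^{-\theta}$. Theorem 7 applies again. ■

## 4. Minimality of Communication

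We first construct random tuples of families that are unlikely to be available to any single processor. We then show that the processors must pay separately for exponentially many such tuples.

In this section, $0<\theta<1$, $\beta=2^{-1/\theta}$, and $\lambda=1/(2(1-\beta))$. We write $D$ for relative entropy and $d(x\|y)$ for its value on two Bernoulli distributions. For distributions $\nu,\pi$ and an event $E$, data processing gives

$$D(\nu\|\pi)\ge\nu(E)\log\frac1{\pi(E)}-1.\tag{4}$$

### 4.1 Families Available to One Processor

**Definition 8 (Labeling and sample)** *Fix $0<\varepsilon<1/16$ so small that $\pi_X=1/2+\varepsilon\beta/(1-2\varepsilon)$ is less than $1-\beta$. A random labeling $L$ puts each node independently into $Z$, $X$, or $W$, with probabilities $\pi=(\beta,\pi_X,1-\beta-\pi_X)$. Given $L$, a sample is a random set $B\subseteq V\setminus Z$ whose nodes are chosen independently by one of two rules.*

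- *The flat rule chooses each node of $X\cup W$ with probability $\lambda$.*
- *The sharp rule chooses each node of $X$ with probability $1-\varepsilon$ and each node of $W$ with probability $\varepsilon$.*

Under either rule, $B$ is uniform on $2^V$ when we average over $L$. The following inequality, proved in Appendix A, is the source of the relation $\beta=2^{-1/\theta}$.

**Lemma 9 (One node)** *For every $a\in[0,1]$, we have $d(\lambda(1-a)\|1/2)\le\theta\,d(a\|\beta)$.*

The subsets of $V\setminus T$, for $|T|=p$, have density $2^{-p}$ in $2^V$. They include every sample when $T\subseteq Z$, which has probability $\beta^p=(2^{-p})^{1/\theta}$. We show that no collection is much better, even if it may miss a few samples.

**Lemma 10 (Extremality of super-combinations)** *Let $0<\sigma,\eta<1$, and let $\mathcal U\subseteq2^V$ satisfy $|\mathcal U|\le\sigma2^n$. Call $L$ good if $\Pr(B\in\mathcal U\mid L)\ge1-\eta$, and suppose that $L$ is good with probability $\gamma>0$. Then*

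$$(1-\xi)\log(1/\sigma)\le\theta\log(1/\gamma)+1,$$

*where $\xi=\eta$ for the flat rule and*

$$\xi=\frac{K\log(1/\gamma)+1}{\log(1/\eta)}$$

*for the sharp rule. The constant $K$ depends only on $\beta$ and $\varepsilon$.*

**Proof** Draw $L$ conditioned on being good, and reveal its labels one at a time. Let $\nu_u$ be the distribution of the label of $u$ given the earlier labels. Put $a_u=\nu_u(Z)$ and $\Delta_u=D(\nu_u\|\pi)$. The chain rule gives

$$\sum_u\mathbb E\Delta_u=\log(1/\gamma).\tag{5}$$

Alongside $L$, we generate a set $\widetilde B\subseteq V\setminus Z$. Each node $u$ is included using fresh randomness, with a probability depending on its label and on $\nu_u$. Let $q_u$ be the probability of including $u$ given the earlier labels. We shall ensure that

$$d(q_u\|1/2)\le\theta\Delta_u.\tag{6}$$

For the flat rule, let $\widetilde B$ be an ordinary sample. Then $q_u=\lambda(1-a_u)$, and Equation (6) follows from Lemma 9 and $d(a_u\|\beta)\le\Delta_u$. Also, $\Pr(\widetilde B\notin\mathcal U)\le\eta=\xi$.

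For the sharp rule, let $t_u$ be the total variation distance between $\nu_u$ and $\pi$, and put $t_0=\min\{\varepsilon/2,1/2-\beta\}$. Pinsker's inequality gives $\Delta_u\ge2t_u^2$. There are two cases.

- Suppose that $t_u\le t_0$. The sharp rule would give an inclusion probability $q$ with $|q-1/2|\le t_u$. Add $\zeta=(1/2-q)/(1-a_u)$ to both probabilities $1-\varepsilon$ and $\varepsilon$. Since $a_u\le1/2$, we have $|\zeta|\le2t_u\le\varepsilon$, so this is allowed. Now $q_u=1/2$, and Equation (6) holds. For either label, the relative entropy of the new choice from the old one is at most $\zeta^2/(\varepsilon(1-\varepsilon)\ln2)$.
- Suppose that $t_u>t_0$. Use the flat rule at $u$, which gives Equation (6) as before. The relative entropy of the new choice from the old one is at most $\log(1/\varepsilon)$, while $\Delta_u\ge2t_0^2$.

In both cases, the change costs at most $K\Delta_u$ in relative entropy, for a suitable $K$. Let $B$ be an ordinary sharp sample for the same good labeling. By Equation (5), the relative entropy of $(L,\widetilde B)$ from $(L,B)$ is at most $K\log(1/\gamma)$. Since $\Pr(B\notin\mathcal U)\le\eta$, Equation (4) again gives $\Pr(\widetilde B\notin\mathcal U)\le\xi$.

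Under either rule, the probability of including $u$ given the earlier coordinates of $\widetilde B$ is a conditional expectation of $q_u$. The chain rule, convexity, and Equations (5) and (6) show that

$$D(\widetilde B\,\|\,\text{uniform})\le\sum_u\mathbb E\,d(q_u\|1/2)\le\theta\log(1/\gamma).$$

Apply Equation (4) to the event $\mathcal U$. ■

**Definition 11 (Test tuple)** *Let $k=\lceil\sqrt{n\log P}\rceil$. Draw a labeling, a uniformly random sequence of distinct special nodes $v_1,\dots,v_k\in Z$, and independent samples $B_1,\dots,B_k$. The families $(v_l,B_l)$ form a test tuple. It is covered if one of the sets $U_j$ contains all of them.*

In all our cases, $k=o(n)$. We discard the experiment if $|Z|<\beta n/2$, which has probability $o(1)$. A discarded experiment is not covered.

**Lemma 12 (Covering probability)** *Let $|U_j|\le\mu N$ for all $j$, and fix $\theta'>\theta$. A test tuple is covered with probability at most $1/4+o(1)$, uniformly over the sets $U_j$, in each of these cases:*

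*(a) the sharp rule, $P\to\infty$, $P=n^{o(1)}$, and $\mu=P^{-\theta'}$;*

*(b) the flat rule, $P\to\infty$, $P=2^{o(n)}$, and $\mu=P^{-\theta'}$;*

*(c) the sharp rule, fixed $P\ge3$, and $\mu=\beta P^{-\theta}/32$.*

**Proof** Fix $j$. Let $\mathcal U$ consist of the sets $B$ such that $(v,B)\in U_j$ for at least $\beta n/4$ nodes $v$. Its density is at most $\sigma=2\mu/\beta$. We use Lemma 10 with $\eta=((\log P)/n)^{1/4}$.

Suppose that $\gamma\ge1/(4P)$. Then $\xi=o(1)$ in all three cases, and

$$(1-o(1))\log\frac{\beta}{2\mu}\le\theta\log P+3.$$

The logarithm on the left is $\theta'\log P-O(1)$ in (a) and (b), and it is $\theta\log P+4$ in (c). This is a contradiction for large $n$. Thus $\gamma<1/(4P)$.

Now fix a labeling that is not good and has $|Z|\ge\beta n/2$. Put $f_v=\Pr((v,B)\in U_j\mid L)$ for $v\in Z$. If $B\notin\mathcal U$, at most half of the nodes $v\in Z$ satisfy $(v,B)\in U_j$. Hence the mean of the $f_v$ is at most $1-\eta/2$. By Maclaurin's inequality, the mean of their products over $k$ distinct nodes is at most $e^{-\eta k/2}$.

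Summing over $j$ bounds the covering probability by $1/4+Pe^{-\eta k/2}$. The last term vanishes because $\eta k\ge(n/\log P)^{1/4}\log P$. ■

### 4.2 General Algorithms

We put many test tuples into one score table and make them tie for the optimum. A very small change to one tuple then decides the answer. A processor that lacks even one score of that tuple is unlikely to react to the change.

**Theorem 13 (General lower bound)** *In cases (a) and (c) of Lemma 12, $C(n,P,\mu)\ge2^{(g(\beta)-o(1))n}$.*

**Proof** Fix $0<\delta<g(\beta)/2$. Choose $\varepsilon$ in Definition 8 so small that the binary entropy of $8\varepsilon$ is less than $\delta$. Let $M=\lfloor2^{(g(\beta)-2\delta)n}\rfloor$. We prove that every algorithm has cost $C\ge M/3$ for large $n$.

*Candidates.* Draw a labeling and special nodes as in Definition 11. Keep $W$, the special nodes, and the number $x=|X|$. Put $V'=V\setminus(W\cup\{v_1,\dots,v_k\})$.

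Independently for $i=1,\dots,M$, draw a uniformly random $x$-set $X_i\subseteq V'$. Then draw sharp samples $B_{i,1},\dots,B_{i,k}$ with $X_i$ in place of $X$. We call the families $(v_l,B_{i,l})$ *candidate $i$*. By symmetry, each candidate is distributed as a test tuple. Call it *regular* if

1. $|X_i\setminus X_{i'}|>4\varepsilon n$ for every $i'\ne i$;
2. $|X_i\setminus B_{i,l}|\le2\varepsilon n$ for every $l$;
3. $X_i\subseteq\bigcup_lB_{i,l}$.

With probability $1-o(1)$, we have $x\ge n/2$ and $|V'|-x\ge(\beta-o(1))n$. In that event, $\binom{|V'|}{x}\ge2^{(g(\beta)-o(1))n}$. A Hamming ball of radius $8\varepsilon n$ has at most $2^{\delta n}$ points, so the first condition fails with probability at most $M2^{\delta n}/\binom{|V'|}{x}=o(1)$. The other two fail with probabilities at most $ke^{-2\varepsilon^2n}$ and $n\varepsilon^k$. Thus a given candidate is regular with probability $1-o(1)$. By the first two conditions, distinct regular candidates share no family.

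*Scores.* Given numbers $y_{i,l}$ with $|y_{i,l}|\le1/(4k)$ for the regular candidates, define the scores as follows.

- A node in $W$ has score 0 for every parent set.
- A node in $V'$ has score 0 for the parent set $\{v_1,\dots,v_k\}$, and score 1 otherwise.
- The node $v_l$ has score $y_{i,l}$ for the parent set $B_{i,l}$ of a regular candidate, and score $n+1$ otherwise.

In a DAG, every node of $V'$ that is a parent of a special node must have score 1. Hence the best DAG containing a regular candidate $i$ has score

$$x+\sum_ly_{i,l}\le x+1/4.$$

It is attained by giving no parents to $X_i\cup W$ and giving the special nodes as parents to $V'\setminus X_i$.

Suppose instead that a DAG uses families from two regular candidates $i\ne i'$. These two parent sets contain at least $|X_i\cup X_{i'}|-4\varepsilon n>x$ nodes of $V'$, so its score is at least $x+3/4$. A DAG that uses a score $n+1$ also exceeds $x+1/4$. Therefore, if there is a regular candidate, every optimal DAG contains one that minimizes $\sum_ly_{i,l}$.

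*Ties.* Let $\mathcal L$ be the linear space of vectors $y$ such that $\sum_ly_{i,l}=0$ for every regular $i$. Draw $y$ uniformly from $\{y\in\mathcal L:\|y\|_\infty\le1/(8k)\}$. Independently draw $i^*$ uniformly from $\{1,\dots,M\}$.

If $i^*$ is regular, let $y^t=y-te_{i^*,1}$, where $0<t\le1/(8k)$ and the $e_{i,l}$ are coordinate vectors. On $y^t$, every optimal DAG contains candidate $i^*$. Thus, for each $t$, with probability at least $2/3-o(1)$ the candidate $i^*$ is regular and the algorithm outputs it on $y^t$.

The *trace* of a run consists of its bits, the names of the families written on the board, and the output DAG. It omits the numerical scores. Fix the random string, the candidates, and a possible trace $\tau$. Let $\Phi$ be the set of families written on the board in $\tau$. The board is determined by $\tau$ and the scores on $\Phi$.

Let $E_j$ be the set of vectors $y$ for which processor $j$, when shown the successive stages of this board, always acts as $\tau$ prescribes. It is a Borel set that depends only on the coordinates in $U_j\cup\Phi$. By induction over the turns, the vectors with trace $\tau$ are exactly those in $\bigcap_jE_j$.

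Suppose that $i^*$ is regular and not covered, and that none of its families is in $\Phi$. For each $j$, there is then an index $l_j$ such that $E_j$ ignores the coordinate $(i^*,l_j)$. Consequently,

$$y^t\in E_j\quad\Longleftrightarrow\quad y+t(e_{i^*,l_j}-e_{i^*,1})\in E_j.$$

The translation on the right lies within $\mathcal L$. Translation is continuous in $L^1(\mathcal L)$, so

$$\Pr(y\in E_j,\ y^t\notin E_j)\longrightarrow0\qquad(t\to0).$$

For fixed $n$, there are finitely many random strings, candidate lists, indices, traces, and processors. We may therefore choose one $t>0$ for which the following event has probability at most $1/n$: the candidate $i^*$ is regular and not covered, none of its families is written in the run on $y$, and yet the runs on $y$ and $y^t$ have different traces.

The run on $y$ is independent of $i^*$. It writes families of at most $C$ regular candidates, and its output contains at most one regular candidate. Together with Lemma 12, this gives

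$$\frac23-o(1)\le\frac14+o(1)+\frac{C+1}{M}.$$

Hence $C\ge M/3$ for large $n$. Since $\delta$ was arbitrary, the theorem follows. ■

### 4.3 Pure Dynamic Programming

For larger $P$, we use the flat rule and show that a single message can serve only a small fraction of the DAGs.

**Theorem 14 (Lower bound for pure DP)** *In case (b) of Lemma 12, $C_{\rm DP}(n,P,\mu)\ge2^{(g(\beta)-o(1))n}$.*

**Proof** Draw a test tuple by the flat rule. Put $A=V\setminus Z$ and $Z'=Z\setminus\{v_1,\dots,v_k\}$, and call the nodes of $A\cup Z'$ *ordinary*. List $A$ in random order, followed by $Z'$ in random order. Given the special nodes, this is a uniformly random order of the ordinary nodes.

Define a DAG $G$ as follows. Each ordinary node has all earlier ordinary nodes as parents. Each node of $Z'$ also has all the special nodes as parents. The parent set of $v_l$ is $B_l$.

A *parse tree* of a circuit is obtained by unfolding it from the output, keeping both operands of a sum and one operand of a minimum. Its leaves form a DAG. Consider the score function that is 0 on the families of $G$ and 1 elsewhere. The circuit is correct on it only if $G$ has a parse tree. By averaging, we can fix one circuit in which our random $G$ has a parse tree with probability at least $2/3-o(1)$. Let $U_j$ be the set of families with input gates at processor $j$.

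*Typical DAGs.* Fix $0<\delta<\beta$, and put $r=\lceil2n/\log n\rceil$. In a two-coloring of the positions of the order, a *run* is a maximal interval of one color. Call $G$ *typical* if $|Z'|\ge(\beta-\delta)n$ and the following holds for all $l\ne l'$ and all colorings with fewer than $r$ runs. The nodes of $B_l$ of the first color and the nodes of $B_{l'}$ of the second color number at least $(1/2-\delta)n$ in total.

For a fixed coloring, this number is binomial with parameters $|A|$ and $\lambda$. With probability $1-o(1)$, its mean $\lambda|A|$ is $n/2+o(n)$. There are $2^{o(n)}$ choices of colorings and indices, so Hoeffding's inequality shows that $G$ is typical with probability $1-o(1)$.

*One message.* Condition on the special nodes, and fix a gate $\omega$. Let $R$ be the set of possible DAGs $G$ that have a parse tree through $\omega$. Subtrees rooted at $\omega$ can be exchanged between parse trees, and the result must again be a DAG. It follows that these subtrees always supply the families of the same node set $S$. Moreover, taking the families on $S$ from one member of $R$ and the other families from another member creates no cycle.

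Call $\omega$ *separating* if $v_l\in S$ and $v_{l'}\notin S$ for some $l,l'$. We claim that a separating gate satisfies, for large $n$,

$$\Pr(G\in R,\ G\text{ is typical})\le\frac1{M_\delta},\qquad M_\delta=\binom{\lceil(1/2-\delta)n\rceil+\lceil(\beta-\delta)n\rceil}{\lceil(\beta-\delta)n\rceil}.\tag{7}$$

Color the ordinary nodes by membership in $S$. Two nodes of different colors have the same relative order throughout $R$, since otherwise an exchange creates a cycle of length two. Thus all members of $R$ have the same sequence of runs, viewed as sets of nodes. If there are at least $r$ runs, a random order has this sequence with probability at most $1/r!\le2^{-n}$. Equation (7) follows in this case.

Otherwise, put $B^*=(B_l\setminus S)\cup(B_{l'}\cap S)$. A typical member of $R$ has $|B^*|\ge(1/2-\delta)n$. Let $\bar Z$ be the union of the sets $Z'$ over all members of $R$. A node $u\in\bar Z\setminus S$ has $v_l$ as a parent in some member of $R$. It cannot belong to $B_l$ in any member, again because an exchange would create a cycle. Similarly, no node of $\bar Z\cap S$ can belong to $B_{l'}$. Hence every member of $R$ satisfies

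$$Z'=\bar Z\cap(Z'\cup B^*).\tag{8}$$

For our fixed $S$, each node of $A$ belongs to $B^*$ independently with probability $\lambda$. The distribution of $(Z',B^*)$ is therefore invariant under permutations of the ordinary nodes. Given their union and their sizes, all splits of the union are equally likely, and at most one satisfies Equation (8). When the sizes meet the typical lower bounds, there are at least $M_\delta$ splits. This proves Equation (7).

*Counting messages.* By Lemma 12, with probability at least $5/12-o(1)$ the DAG $G$ is typical and has a parse tree, and its test tuple is not covered. Two of its special families are then leaves belonging to different processors. The tree path between them has an edge joining gates of different processors. The lower gate of this edge is a message, and it is separating because exactly one of the two leaves lies below it.

By Equation (7), the circuit has at least $(5/12-o(1))M_\delta$ messages. Letting $\delta\to0$ completes the proof. ■

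**Proof of the lower bounds in Theorem 3** Part (c) is case (c) of Theorem 13. For (a) and (b), apply Theorems 13 and 14 with any $\theta_0<\theta$ in place of $\theta$, and with $\theta'=\theta$. They give the exponent $c(\theta_0)$, which tends to $c(\theta)$ as $\theta_0\to\theta$. ■

## 5. Discussions

We have determined the trade-off between the division of score calculations and the communication needed for optimal structure search. Lemma 10 explains why super-combinations are suitable blocks, as Tamada et al. (2011) proposed. The exponential saving comes from keeping one block across all DP layers, allowing scores to be recalculated, and sharing only the hubs.

For large $P$, randomization is needed only to choose the blocks and hubs once. If $P\ge2n\binom np/\binom bp$, then every $b$-set contains some $T_j$ except with probability $(2/e^2)^n$. Together with Lemma 6, this gives a single choice that is correct for every score function. The extra factor $n$ does not affect the exponent when $\log P/\log n\to\infty$. In that range, Theorem 3(b) also holds for deterministic circuits.

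Our lower bounds concern worst-case black-box scores and assignments made independently of the data. They allow a processor to skip assigned calculations. They do not cover reassignment based on observed scores, or the use of special properties of a score such as BDe. The results are also asymptotic: we have not tuned Equation (3), and we claim no improvement at $n=32$.

Two further questions remain. The first is whether Theorem 3(a) extends to polynomially many processors or more. The second concerns precision, since Theorem 13 uses arbitrarily small score differences. Appendix B shows that, for $\theta>1/2$, small integer scores already force the exponent $g(\theta/2)$ on algorithms that exchange arbitrary bits. Numerically, this is within $0.03$ of $c(\theta)$, and the two agree at both ends of the interval. We do not know the exact exponent for such scores.

## Appendix A. Proof of Lemma 9

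**Proof** Put $\alpha=1-\beta$ and

$$\varphi(x)=\theta\,d(x\|\alpha)-d(\lambda x\|1/2).$$

We must show that $\varphi\ge0$ on $[0,1]$. We have $\varphi(0)=\theta\log(1/\beta)-1=0$ and $\varphi(\alpha)=\varphi'(\alpha)=0$. Moreover,

$$(\ln2)\,\varphi''(x)=\frac{\theta-\lambda+\lambda(1-\theta)x}{x(1-x)(1-\lambda x)}.$$

Two applications of Rolle's theorem give a zero $x_0\in(0,\alpha)$ of $\varphi''$. The numerator is strictly increasing, so $\varphi$ is concave on $[0,x_0]$ and convex on $[x_0,1]$. On the latter interval, it lies above its tangent at $\alpha$, which is zero. On the former, it is nonnegative because its values at both endpoints are nonnegative. ■

## Appendix B. Small Integer Scores

We use three published results.

1. The subsets of an $m$-set can be partitioned into saturated chains symmetric about level $m/2$ (de Bruijn et al., 1951). Thus levels $a$ and $b$ are joined by $\min\{\binom ma,\binom mb\}$ disjoint saturated chains.
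2. Let two uniformly random subsets agree on each coordinate independently with probability $\theta\ge1/2$. They belong, respectively, to collections of densities $\sigma$ and $\sigma'$ with probability at most $(\sigma\sigma')^{1/(2\theta)}$. This is two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10).
3. Deciding with error at most $1/3$ whether two subsets of an $m$-set intersect requires $\Omega(m)$ bits of two-party randomized communication, even if they have at most one common element (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

**Theorem 15 (Bounded precision)** *Fix $1/2<\theta<1$, and suppose that $\mu\le P^{-\theta}/20$ and $P\mu=o(n)$. Consider a parallel search with load $\mu$ that sends only bits and need be correct only for integer scores in $[-n,1]$. It sends at least $2^{(g(\theta/2)-o(1))n}$ bits.*

**Proof** Choose distinct random nodes $v,v'$. On the other nodes, draw two subsets $X,X'$ as in the second result. Put $W=X'\setminus X$, $Y=X\cap X'$, and $V'=V\setminus(W\cup\{v,v'\})$.

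Take the disjoint chains between levels $|Y|$ and $|X|$ of $2^{V'}$ given by the first result, and relabel $V'$ at random. Denote their endpoints by $Y_i\subseteq X_i$, for $i=1,\dots,M$. With probability $1-o(1)$, we have $M=2^{(g(\theta/2)+o(1))n}$. For uniformly random $i$, the pair $(X_i,Y_i\cup W)$ is distributed as $(X,X')$. Define the families

$$f_i=(v,X_i\cup\{v'\}),\qquad f_i'=(v',Y_i\cup W).$$

Given $x,y\in\{0,1\}^M$, declare the following families *forbidden*:

- every family of $v$ except the $f_i$ with $x_i=1$;
- every family of $v'$ except the $f_i'$ with $y_i=1$;
- every $(u,B)$ with $u\in V'$, $v'\in B$, and $v\notin B$, unless adding $u$ to $B\cap V'$ is a step of one of the chains.

Nodes in $W$ always have score 0. Every other family $(u,B)$ has score $-|B\setminus W|$, plus 1 if it is forbidden.

The score of a DAG is at least $-\binom{|V'|+2}{2}$. Equality holds exactly when it is complete on $V\setminus W$ and has no forbidden family. In that case, its order follows one chain from $v'$ to $v$, so it uses $f_i$ and $f_i'$ for an index with $x_i=y_i=1$. Conversely, every such index gives equality. Hence an optimal DAG identifies the intersection when there is exactly one.

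Let $\mu_{j,u}$ be the fraction of the families of $u$ in $U_j$. Given $v,v'$, hypercontractivity bounds the probability that $f_i,f_i'\in U_j$ by $(4\mu_{j,v}\mu_{j,v'})^{1/(2\theta)}$. Average over $v,v'$ using Maclaurin's and Jensen's inequalities, and sum over $j$. The probability that some processor has both families is at most $P(2\mu)^{1/\theta}\le1/10$.

The expected number of processors having either family is at most $4P\mu$. It exceeds $r=\lceil40P\mu\rceil$ with probability at most $1/10$. Call $i$ *split* if no processor has both families and at most $r$ processors have either.

Draw the pairs $(x_i,y_i)$ independently and uniformly from $\{00,01,10\}$, and then plant $11$ at a uniformly random index. With probability at least $2/3-1/5-o(1)>2/5$, the number $M$ has the size stated above, the planted index is split, and the algorithm finds it. Fix the random string and the chains so that this probability is at least $2/5$. Then at least $M/5$ split indices are found with probability at least $1/5$ when planted.

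Give each processor to Alice or Bob by a fair coin. For a split index, with probability at least $2^{-r}$ all holders of $f_i$ go to Alice and all holders of $f_i'$ go to Bob. Thus some division achieves this for a set $I$ of at least $2^{-r}M/5$ of the indices just selected. When the coordinates outside $I$ are public, Alice and Bob can simulate the algorithm from $x$ and $y$, respectively.

Now take a disjointness instance on $\lfloor|I|/4\rfloor$ coordinates with at most one intersection. The players exchange their set sizes. These determine the numbers of pairs $00$, $01$, and $10$ if the instance intersects. They publicly draw the three corresponding counts for $|I|-1$ independent uniform pairs. With probability $1-o(1)$, each count is at least $|I|/4$, so they can pad their instance with public pairs to match these counts. They permute the result at random onto $I$ and draw the other coordinates publicly.

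An intersecting instance now has, up to total variation distance $o(1)$, the planted distribution with the planted index uniform in $I$. The simulation finds that index with probability at least $1/5-o(1)$, and the players check it using $O(n)$ bits. Seven repetitions solve disjointness with error at most $1/3$. Therefore the cost $C$ satisfies $C+O(n)=\Omega(2^{-r}M)$. Since $r=o(n)$, the theorem follows. ■
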